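# Delayed Belief Propagation and Finite Tests for Phase Transition on the Computation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatikonda and Jordan proved that loopy belief propagation (LBP) converges when its computation tree has a unique Gibbs measure. We ask whether a phase transition on this tree must show up in a computation with finite memory. We consider finite graphs, finite alphabets and strictly positive pairwise weights. Uniqueness is then equivalent to convergence of LBP under all message delays and all finite initial histories. Call a potential critical if it lies on the boundary of the uniqueness region. For every non-critical potential bounded delays suffice, and a finite certificate shows which case holds. Hence uniqueness is decidable for non-critical rational weights. The critical potentials have Lebesgue measure zero. An example shows that graph covers cannot take the place of delays.

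## 1 Introduction

Tatikonda and Jordan [16] showed that LBP converges whenever the Gibbs measure on the computation tree is unique. As Mooij and Kappen point out [12], this trades one hard question for another. The tests in use, such as Dobrushin's condition [8, 16] and the contraction conditions of [6, 10, 12], are only sufficient. Exact thresholds are known for particular models. For homogeneous two-spin systems the period-two solutions of the tree recursion decide the matter, but for colorings they do not (see [7]). Even the antiferromagnetic Potts threshold was settled only recently [18].

The difficulty is that uniqueness concerns all boundary conditions on an infinite tree. LBP generates only those in which copies of an edge at the same depth carry the same message. Can a phase transition hide from every computation that stores a bounded number of messages? We show that this can happen only on the boundary of the uniqueness region.

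Throughout, the graph and the alphabets are finite and the weights are strictly positive. A delayed run of LBP may start from any finite history of messages. We prove the following.

- First, the Gibbs measure is unique if and only if every delayed run of LBP converges (proposition 3.1).

- Second, a non-critical potential satisfies a dichotomy. Either the Gibbs measure is unique and all runs with bounded delays converge geometrically, or it is not unique and some run with bounded delays fails to converge. For non-critical rational weights an algorithm decides which (theorem 5.4).

- Third, the critical potentials form a closed set of measure zero. The dichotomy, the algorithm and this statement also hold within the class of homogeneous spin systems on a regular tree (propositions 6.1 and 6.2).

- Finally, there is a non-critical potential with a phase transition for which ordinary LBP converges on every finite cover of the graph (proposition 7.1).

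The closest earlier result is linear. Chazan and Miranker [5] showed that the iteration $x\mapsto Ax+b$ converges under all bounded delays exactly when $|A|$ has spectral radius below one. For scalar Gaussian models the corresponding condition is walk-summability [11], which can also be read off from graph covers [14]. Our dichotomy is a nonlinear counterpart for discrete models, where a phase transition need not be visible in any linearization. The algorithm contrasts with quantum lattice models, whose phase diagrams can be undecidable on a set of positive measure [1].

Several tools are borrowed. Convex sets of messages are propagated in [13], and the nested-set argument for asynchronous convergence is from [3]. Polytope certificates and the use of closed paths follow work on joint spectral radii [2, 9]. The main new step is a rank-one perturbation of the potential, aimed at a point chosen by a fixed point argument. It replaces monotonicity in the temperature, which is not available for general potentials.

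## 2 Background and LBP with Delays

This section fixes notation, introduces delays, and restates uniqueness in terms of convex sets of messages.

### 2.1 Potentials and Messages

Let $G=(S,E)$ be a finite connected graph with at least one edge. Each node $i$ has a finite alphabet $\mathcal X_i$. As in [16], we absorb a real-valued pairwise potential $\Phi$ into transfer matrices. For a directed edge $e=(i,j)$,
$$Q_e(x,y)=\exp\Big(-\Phi_{\{i,j\}}(x,y)-\frac{\Phi_{\{i\}}(x)}{|\partial i|}-\frac{\Phi_{\{j\}}(y)}{|\partial j|}\Big).$$
The reversed edge $\bar e$ has $Q_{\bar e}=Q_e^{T}$. Let $\mathcal Q$ be the open orthant of all such collections $Q$. We refer to $Q$ itself as the potential.

A *message* on $e=(i,j)$ is a strictly positive probability vector on $\mathcal X_j$. Write $f\to e$ if $f=(k,i)$ with $k\ne j$. The LBP update is
$$F_e(m)=\eta\,(Q_e^Tu),\qquad u=\prod_{f\to e}m_f. \tag{1}$$
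Here the product is pointwise and $\eta$ normalizes a vector to have sum one. These messages differ from those of [16] by a fixed rescaling. Brouwer's theorem gives at least one fixed point $a=F(a)$.

A *path* of length $n$ is a sequence $w=(e_0\to e_1\to\dots\to e_n)$. It is *closed at $e$* if $e_0=e_n=e$. Applying (1) over $n$ levels of the tree below $e$ defines a map $F^n_e$. This map takes one argument, a message on $e_0$, for each path of length $n$ ending in $e$.

The computation tree is the universal cover of $G$, with the lifted potential.

**Definition 2.1** *Let $\mathcal U\subset\mathcal Q$ be the set of potentials with a unique Gibbs measure on the computation tree, and let $\mathcal N=\mathcal Q\setminus\mathcal U$. A potential is* critical *if it lies in the boundary $\partial\mathcal U$, taken in $\mathcal Q$.*

### 2.2 Runs with Delays

**Definition 2.2** *A* run *starts from arbitrary message vectors $m^t$ given at finitely many times $t\le0$. For $t\ge1$ it sets*
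$$m^t_e=F_e\big((m_f^{s(e,f,t)})_{f\to e}\big),$$
*where the reading times satisfy $s(e,f,t)<t$ and $s(e,f,t)\to\infty$ as $t\to\infty$. The run has* delays at most $D$ *if $t-s(e,f,t)\le D$ always.*

Ordinary LBP is the case $D=1$. An edge can stay idle by reading the same inputs again.

A *family* $P=(P_e)$ assigns a nonempty compact set of messages to each directed edge. Inclusions and convex hulls are taken edge by edge. A family is *trivial* if every $P_e$ is a point. We write $\operatorname{diam}P$ for the largest total variation diameter of a $P_e$, and $F_e(P)$ for the image of $\prod_{f\to e}P_f$.

**Proposition 2.1** *Let $Z^0,Z^1,\dots$ be families of finite sets with $Z^{k+1}_e\subset F_e(Z^k)$ for all $e$ and $k$. If $\operatorname{diam}Z^k\not\to0$, then some run does not converge. If the sets have bounded size, this run can be taken with bounded delays.*

**Proof:** Divide time into consecutive blocks, the $k$th of length $\max_e|Z_e^k|$. Block $0$ is the initial history. During block $k$, edge $e$ sends all the elements of $Z^k_e$, with repetitions if needed. Each message in block $k+1$ reads its arguments from block $k$. □

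### 2.3 Convex Families of Messages

Define
$$(TP)_e=\operatorname{conv}F_e(P).$$
The operator $T$ is monotone. It is continuous in $(Q,P)$ for the Hausdorff metric. Before normalization, (1) is linear in each $m_f$ separately, so
$$T(\operatorname{conv}P)=TP. \tag{2}$$
Call $P$ *self-sustaining* if $P\subset TP$.

Let $K^0_e$ be the convex hull of the normalized rows of $Q_e$. It contains every value of $F_e$. Thus the families of polytopes $K^n=T^nK^0$ decrease to a limit $K=K(Q)$. By continuity $TK=K$. Any self-sustaining family lies in $K^0$, hence in every $K^n$, hence in $K$. In particular $K$ contains every fixed point.

**Proposition 2.2** *$Q\in\mathcal U$ if and only if $K$ is trivial.*

**Proof:** A frozen spin sends a normalized row of its transfer matrix. By (2), $K^n_e$ is therefore the convex hull of the messages on $e$ produced by freezing the spins $n$ levels further down the tree.

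Suppose $K$ is trivial. The law of the spins in a fixed ball, given the spins on a distant sphere, is a continuous function of the messages entering the ball. These converge uniformly in the boundary condition, so all Gibbs measures agree.

Suppose $K_e$ is not a point, where $e=(i,j)$. For every $n$, two boundary conditions below $e$ produce messages at distance at least $\operatorname{diam}K_e$. Extend both by the same boundary condition on the other branches at $j$. Messages in $K^0$ are bounded below, so the two laws of the spin at $j$ stay a fixed distance apart. Subsequential limits give two distinct Gibbs measures [8]. □

## 3 Unbounded Delays

With no bound on the delays, the theorem of [16] has an exact converse.

**Proposition 3.1** *$Q\in\mathcal U$ if and only if every run converges. In that case all runs converge to the unique fixed point.*

**Proof:** In any run $m^t\in K^0$ for $t\ge1$. Since the reading times tend to infinity, induction on $n$ shows that $m^t\in K^n$ for all large $t$. If $K$ is trivial, the run converges to its one point.

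If $K$ is not trivial, let $Z^0$ consist of the normalized rows and put $Z^{k+1}_e=F_e(Z^k)$. By (2), $\operatorname{conv}Z^k=K^k\supset K$. Apply proposition 2.1. □

The non-convergent run above stores more and more messages. The next two sections remove this defect.

## 4 Finite Certificates

Let $a$ be a fixed point, and let $H_e$ be the space of vectors of sum zero on the alphabet of $m_e$. For $f\to e$ let $J_{e,f}:H_f\to H_e$ be the derivative of $F_e$ in $m_f$ at $a$. For a path $w$ let $J_w=J_{e_n,e_{n-1}}\cdots J_{e_1,e_0}$. The derivative of $F^n_e$ at $a$ sends $(v_w)$ to $\sum_wJ_wv_w$. Define
$$\rho(Q,a)=\lim_{n\to\infty}\Big(\sum_{|w|=n}\|J_w\|\Big)^{1/n}.$$
The sums are submultiplicative. So the limit exists and is upper semicontinuous in $(Q,a)$.

A single path always contracts. Up to an additive constant, $J_{e,f}v/a_e$ is the image of $v/a_f$ under a strictly positive stochastic matrix. Its oscillation is thus smaller by a fixed factor. Hence there are $C$ and $\tau<1$ with
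$$\|J_w\|\le C\tau^{|w|}. \tag{3}$$

**Definition 4.1** *We use three kinds of certificate.*

*(C1) Integers $k\ge1$ and $n\ge 0$ such that every $F_e^k$ is $\frac12$-Lipschitz when its arguments range over $K^n$. The distance between two tuples of arguments is the maximum of the total variation distances.*

*(C2) A nontrivial self-sustaining family of polytopes.*

*(C3) A fixed point $a$, an edge $e$, and a set $W$ of paths closed at $e$, all of one length $n\ge1$, such that $M=\sum_{w\in W}J_w$ has an eigenvalue of modulus greater than one.*

### 4.1 Contraction

**Proposition 4.1** *If (C1) holds then $Q\in\mathcal U$. Moreover there are $C$ and $\theta<1$ such that every run with delays at most $D$ is within $C\theta^{t/D}$ of the fixed point at time $t\ge 1$.*

**Proof:** By (2), $K_e^{l+k}$ is the convex hull of the image of $K^l$ under $F^k_e$. So $\operatorname{diam}K^{l+k}\le\frac12\operatorname{diam}K^l$ for $l\ge n$. A run with delays at most $D$ lies in $K^l$ for $t>lD$. □

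**Proposition 4.2** *Let $a$ be a fixed point for $Q$ with $\rho(Q,a)<1$.*

*(1) There is $\varepsilon>0$ such that $Q'\in\mathcal U$ whenever $Q'$ is within $\varepsilon$ of $Q$ and $K(Q')$ is within $\varepsilon$ of $a$.*

*(2) If $Q\in\mathcal U$, then (C1) holds for all potentials in a neighborhood of $Q$.*

**Proof:** Choose $k$ with $\sum_{|w|=k}\|J_w\|<\frac12$ in the total variation norm. By continuity of the derivative, there is $\varepsilon>0$ such that the maps $F^k_e$ of any $Q'$ within $\varepsilon$ of $Q$ are $\frac12$-Lipschitz within $\varepsilon$ of $a$.

In case (1) this gives $\operatorname{diam}K(Q')\le\frac12\operatorname{diam}K(Q')$. In case (2) some $K^n$ lies within $\varepsilon/2$ of $a$, and $K^n$ is continuous in $Q$. □

### 4.2 Polytopes

**Proposition 4.3** *If (C2) holds then some run with bounded delays does not converge.*

**Proof:** Let $P\subset TP$, with at most $N$ vertices in each $P_e$. Let $q$ be the largest alphabet size, and let $Z^0$ consist of the vertices of $P$.

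Suppose $\operatorname{conv}Z^k\supset P$. Then $TZ^k\supset TP\supset P$ by (2). By Carathéodory's theorem, at most $qN$ points of $F_e(Z^k)$ suffice to contain $P_e$ in their convex hull. Take these as $Z^{k+1}_e$. Then $\operatorname{diam}Z^k\ge\operatorname{diam}P>0$ for all $k$, and proposition 2.1 applies. □

### 4.3 Expanding Sets of Closed Paths

**Proposition 4.4** *If $\rho(Q,a)>1$ then (C3) holds at $a$.*

**Proof:** Extend each $J_{e,f}$ by zero to an operator on the complexification of $H=\bigoplus_eH_e$. A word in these operators has product zero unless it is a path. Put the operators simultaneously in block triangular form with irreducible diagonal blocks.

Expand a product according to the boundedly many positions at which it passes from one block to another. This shows that $\rho(Q,a)$ is the largest of the corresponding growth rates of the diagonal blocks. So there is a block whose products $B_w$ have $\sum_{|w|=n}\|B_w\|$ unbounded in $n$.

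By Burnside's theorem, finitely many products $B_{w'}$, with the identity allowed, span all matrices on this block. Hence $\|X\|\le C\max_{w'}|\operatorname{tr}(B_{w'}X)|$ for every matrix $X$. It follows that $\sum_{|w|=n}|\operatorname{tr}B_w|$ is unbounded in $n$.

Only closed paths contribute to this sum, because $J_w^2=0$ for any other word. Sort the closed paths by their base edge and by the quadrant containing $\operatorname{tr}B_w$. For a suitable $n$, one class $W$ has $|\operatorname{tr}\sum_{w\in W}B_w|>\dim H$. This diagonal block of $\sum_{w\in W}J_w$ then has an eigenvalue of modulus greater than one. □

Instability alone does not prevent convergence, since an orbit may leave $a$ and later return. We use the delays to hold the orbit at a small fixed distance from $a$.

**Proposition 4.5** *If (C3) holds then some run with bounded delays does not converge.*

**Proof:** Let $W^k$ be the set of concatenations of $k$ paths from $W$, so that $M^k=\sum_{w\in W^k}J_w$. For $W'\subset W^k$, let $g_{W'}(z)$ be the value of $F_e^{nk}$ when the arguments indexed by $W'$ equal $z$ and all others are taken from $a$. This map fixes $a_e$, and its derivative there is $\sum_{w\in W'}J_w$.

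*Rounding.* For every $t\in[0,1]$ there is $W'$ with
$$\Big\|\sum_{w\in W'}J_w-tM^k\Big\|\le C'\tau^{nk}, \tag{4}$$
where $C'$ does not depend on $k$ or $t$. To see this, take a vertex of the nonempty polytope
$$\Big\{x\in[0,1]^{W^k}:\ \sum_w x_wJ_w=tM^k\Big\}.$$
It has at most $(\dim H_e)^2$ fractional coordinates. Round them down and use (3).

*An invariant cone.* Let $r>1$ be the spectral radius of $M$. Split $H_e=H^+\oplus H^-$ according to the eigenvalues of modulus $r$ and of modulus less than $r$. Take $\varepsilon>0$ small, with $(1-\varepsilon)r>1$ and $(1-\varepsilon)/(1+\varepsilon)>\tau^n$. By the Jordan form there are norms such that
$$(1-\varepsilon)r|v|\le|Mv|\le(1+\varepsilon)r|v|\ \text{ on }H^+,\qquad |Mv|\le(1-2\varepsilon)r|v|\ \text{ on }H^-.$$
Let $\mathcal C=\{v:|v^-|\le|v^+|\}$, and put
$$t_+=4\big((1-\varepsilon)r\big)^{-k},\qquad t_-=\tfrac14\big((1+\varepsilon)r\big)^{-k}.$$
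For large $k$ both numbers lie in $(0,1)$. Let $g_\pm$ be the maps given by (4) for $t=t_\pm$, and let $M_\pm$ be their derivatives at $a_e$.

For $v\in\mathcal C$, the $H^+$ component of $t_\pm M^kv$ has norm at least $\sigma_\pm|v^+|$, where
$$\sigma_\pm=t_\pm\big((1-\varepsilon)r\big)^k\ge\tfrac14\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^k.$$
Its $H^-$ component and the error from (4) are both $o(\sigma_\pm)|v^+|$ as $k\to\infty$. Fix a large $k$. Then both $M_\pm$ send $\mathcal C$ into $\{|v^-|\le\frac12|v^+|\}$. On $\mathcal C$, the map $M_+$ multiplies $|v^+|$ by at least $3$, and $M_-$ multiplies it by a factor between $\sigma_-/2$ and $1/3$.

*The orbit.* We have $g_\pm(a_e+v)=a_e+M_\pm v+O(|v|^2)$. So there are positive constants $r_0,\gamma,\Gamma$ with the following property. For $v\in\mathcal C$ with $0<|v^+|\le r_0$, both maps keep $v$ in $\mathcal C$, the map $g_+$ multiplies $|v^+|$ by a factor in $[2,\Gamma]$, and $g_-$ multiplies it by a factor in $[\gamma,\frac12]$.

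Start in $\mathcal C$ with $|v^+|=r_0$. Apply $g_+$ when $|v^+|\le r_0/\Gamma$, and apply $g_-$ otherwise. The orbit keeps $|v^+|$ in $[\gamma r_0/\Gamma,\,r_0]$ forever.

Each application evaluates a fixed finite tree, one level at a time. At each stage let $Z_f$ consist of $a_f$ and the values on the copies of $f$ in the current level. These sets have bounded size. After each application, $Z_e$ contains both $a_e$ and the current point of the orbit. Proposition 2.1 applies. □

Together with proposition 3.1, these results show that (C2) and (C3) each imply $Q\in\mathcal N$. They also show that
$$Q\in\mathcal U\ \Longrightarrow\ \rho(Q,a)\le1. \tag{5}$$

## 5 The Non-Critical Case

We now show that every non-critical potential has one of the three certificates.

### 5.1 Rank-One Perturbations

For a message vector $c$ define
$$R(c)_e(x,y)=c_{\bar e}(x)\,c_e(y).$$
Since $R(c)_{\bar e}=R(c)_e^T$, the collection $Q+\delta R(c)$ is a potential whenever its entries are positive. Let $F^{c,\delta}$ be its update. When $c$ is a fixed point and $\delta>0$, this perturbation mixes each edge belief with the product of its marginals, in the reparameterization of [17]. We will need other choices of $c$ as well.

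**Proposition 5.1** *If $Q+\delta R(c)\in\mathcal Q$, then*
$$F_e^{c,\delta}(m)-c_e=(1-\lambda)\,\big(F_e(m)-c_e\big), \tag{6}$$
*where $\lambda=\lambda_e(m)<1$ has the sign of $\delta$. Moreover:*

*(1) There is $\kappa=\kappa(Q)>0$ such that $|\lambda|\ge\kappa|\delta|$ for all $m$, all $c\in K^0$ and all small $|\delta|$.*

*(2) The vector $c$ is a fixed point for $Q$ if and only if it is one for $Q+\delta R(c)$. In that case, for $\delta>0$, we have $\rho(Q+\delta R(c),c)\le\theta\rho(Q,c)$ for some $\theta<1$.*

**Proof:** With $u$ as in (1), let $\alpha$ be the sum of the entries of $Q_e^Tu$, and let $\beta=\langle c_{\bar e},u\rangle$. The perturbed message before normalization is $\alpha F_e(m)+\delta\beta c_e$. This gives (6) with $\lambda=\delta\beta/(\alpha+\delta\beta)$.

For $c\in K^0$ the ratio $\beta/\alpha$ is bounded above and below by positive constants, which gives (1). The first claim of (2) is immediate from (6). Differentiating (6) at a fixed point $c$ shows that each $J_{e,f}$ is multiplied by $1-\lambda_e(c)$, which gives the second. □

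### 5.2 Unique Gibbs Measure

**Proposition 5.2** *If $Q$ is in the interior of $\mathcal U$, then (C1) holds.*

**Proof:** Let $a$ be the fixed point. For small $\delta>0$ the potential $Q'=Q-\delta R(a)$ is in $\mathcal U$, so $\rho(Q',a)\le1$ by (5). Proposition 5.1(2), applied to $Q'$, gives $\rho(Q,a)<1$. Now use proposition 4.2(2). □

### 5.3 Multiple Phases

Suppose a convex family sustains itself even though all messages are pulled toward a point $c$ in its relative interior. Without the pull it sustains a dilate of itself, and a polytope fits in between. The obstacle is that the family depends on $c$, and does so discontinuously.

We use the *Steiner point* $s(L)$ of a nonempty compact convex set $L$. It is continuous for the Hausdorff metric and lies in the relative interior of $L$ [15, section 1.7]. We apply it to families edge by edge.

**Proposition 5.3** *If $Q$ is in the interior of $\mathcal N$, then (C2) or (C3) holds.*

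**Proof:** Let $K^0=K^0(Q)$. Fix a small $\delta>0$ such that $Q^c=Q+\delta R(c)$ is in $\mathcal N$ for every $c\in K^0$. Let $T_c$ be the operator of $Q^c$. By (6), all its outputs lie in $K^0$. So the families $K^n(c)=T_c^nK^0$ decrease in $n$ and contain $K(Q^c)$. Each is continuous in $c$.

For each $N$ the map
$$c\ \longmapsto\ \sum_{j\ge1}2^{-j}\,s\big(K^{\max(N-j,0)}(c)\big)$$
is continuous and sends $\prod_eK^0_e$ into itself. Let $c^N$ be a fixed point. By Blaschke's selection theorem and a diagonal argument, pass to a subsequence along which $c^N\to c$ and $K^{N-j}(c^N)\to L^j$ for every $j\ge 1$. Then
$$L^j\subset L^{j+1},\qquad L^j=T_cL^{j+1},\qquad c=\sum_{j\ge1}2^{-j}s(L^j).$$

Let $L$ be the closure of $\bigcup_jL^j$. By continuity $T_cL=L$. For large $j$ the set $L^j_e$ has the same affine hull as $L_e$, so $s(L_e^j)$ is in the relative interior of $L_e$. All the other terms $s(L^j_e)$ lie in $L_e$. Hence $c_e$ is in the relative interior of $L_e$.

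*Case 1: $L$ is not trivial.* Fix $e$ and a linear functional $\ell$. Let $h\ge0$ be the maximum of $\ell(z-c_e)$ over $z\in L_e$. Since $L=T_cL$, this maximum is attained at some $z=F_e^{c,\delta}(m)$ with $m\in L$. By (6),
$$\ell\big(F_e(m)-c_e\big)=\frac h{1-\lambda}\ge(1+\kappa\delta)h.$$
As $\ell$ is arbitrary,
$$(TL)_e\supset c_e+(1+\kappa\delta)(L_e-c_e).$$
Because $c_e$ is relatively interior, there is a polytope $P_e$ between $L_e$ and this dilate. Then $P\subset TL\subset TP$, and $P$ is not trivial. This is (C2).

*Case 2: $L$ is trivial.* Then $L=\{c\}$, so $c$ is a fixed point for $Q^c$ and hence for $Q$. The families $K(Q^{c^N})$ are nontrivial. They lie in $K^{N-1}(c^N)$ and so shrink to $\{c\}$, while $Q^{c^N}\to Q^c$. By proposition 4.2(1) we must have $\rho(Q^c,c)\ge1$. Proposition 5.1(2) gives $\rho(Q,c)>1$, and proposition 4.4 gives (C3). □

### 5.4 The Dichotomy

**Theorem 5.4** *Let $Q\in\mathcal Q$ be non-critical. Exactly one of the following holds.*

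*(1) The Gibbs measure on the computation tree is unique, (C1) holds, and every run with bounded delays converges geometrically.*

*(2) The Gibbs measure is not unique, (C2) or (C3) holds, and some run with bounded delays does not converge.*

*Furthermore, there is an algorithm that takes $G$ and positive rational matrices $Q$ as input, halts whenever $Q$ is non-critical, and whenever it halts reports correctly whether $Q\in\mathcal U$.*

**Proof:** A non-critical potential is interior to $\mathcal U$ or to $\mathcal N$. The dichotomy follows from propositions 5.2 and 5.3, together with 4.1, 4.3 and 4.5.

Fix the discrete data of a certificate: $(k,n)$ for (C1), the number of vertices for (C2), or $(e,W)$ for (C3). The existence of a certificate with these data is a first-order statement over the reals with rational coefficients. It is decidable by the Tarski–Seidenberg theorem [4]. The algorithm tries all such data in turn and stops at the first success. □

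## 6 The Critical Set

It remains to see how many potentials theorem 5.4 leaves out.

**Proposition 6.1** *The closed set $\partial\mathcal U$ has Lebesgue measure zero in $\mathcal Q$.*

**Proof:** We treat the two sides of the boundary separately.

*The set $\partial\mathcal U\cap\mathcal U$.* By (5) and proposition 4.2(2), each potential in this set has a fixed point with $\rho(Q,a)=1$. Let $Y$ be the set of pairs $(Q,a)$ with $Q\in\mathcal Q$ and $a$ a fixed point for $Q$.

For given $a$, put $u_e=\prod_{f\to e}a_f$. The fixed point equations on the edge $\{i,j\}$ are the linear conditions
$$Q_e^Tu_e\in\mathbb Ra_e,\qquad Q_eu_{\bar e}\in\mathbb Ra_{\bar e}.$$
They have full rank $(|\mathcal X_j|-1)+(|\mathcal X_i|-1)$. Indeed, as $Q_e$ ranges over all real matrices, $(Q_e^Tu_e,\,Q_eu_{\bar e})$ ranges over all pairs $(\alpha,\beta)$ with $\langle\alpha,u_{\bar e}\rangle=\langle\beta,u_e\rangle$. This relation can always be met by adding a multiple of $a_e$ to $\alpha$.

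So $Y$ is an open subset of a smooth vector bundle over the space of message vectors, and $\dim Y=\dim\mathcal Q$. The fiber over $a$ contains the direction $R(a)$. By proposition 5.1(2), each line in that direction meets the Borel set $\{\rho=1\}$ at most once. By Fubini's theorem this set is null in $Y$. Its projection to $\mathcal Q$, a smooth map between manifolds of equal dimension, is therefore null.

*The set $\partial\mathcal U\cap\mathcal N$.* The sets $K_e$ may have empty interior, so we first control their linear spans. Call a collection of subspaces $V=(V_e)$ *invariant* for $Q$ if $Q_e^T\prod_{f\to e}v_f\in V_e$ for all $e$ and all $v_f\in V_f$. For fixed $V$ this confines $Q$ to a linear space $\mathcal L_V$. That space contains $R(c)$ whenever $c_e\in V_e$ for all $e$.

Identify subspaces with their orthogonal projections. The set of $V$ with a given value of $\dim\mathcal L_V$ is semialgebraic, so it is a finite union of smooth manifolds $\Sigma$ [4]. Over each $\Sigma$, the pairs $(Q,V)$ with $Q\in\mathcal L_V$ form a smooth vector bundle $Y_\Sigma$. By Sard's theorem, almost every $Q$ is a regular value of all the projections $(Q,V)\mapsto Q$ from these bundles.

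Let $Q\in\mathcal N$ be such a regular value. We show that it is not a density point of $\partial\mathcal U$. The Lebesgue density theorem then completes the proof.

Let $V_e$ be the linear span of $K_e=K_e(Q)$. Since $TK=K$, the collection $V$ is invariant, and $(Q,V)$ lies in some $Y_\Sigma$. Choose each $c_e$ in the relative interior of $K_e$, and put $Q_\delta=Q-\delta R(c)$ for small $\delta>0$. Then $(Q_\delta,V)\in Y_\Sigma$. Comparing support functions by means of (6), now with $\lambda\le-\kappa\delta$, gives
$$(T_{Q_\delta}K)_e\supset c_e+(1+\kappa\delta)(K_e-c_e).$$
So $(T_{Q_\delta}K)_e$ contains the $\kappa'\delta$-neighborhood of $K_e$ in its affine hull, where $\kappa'>0$ does not depend on $\delta$.

Let $\|Q'-Q_\delta\|<\varepsilon\delta$. The projection from $Y_\Sigma$ is a submersion near $(Q,V)$. Hence $Q'$ has an invariant collection $V'$ within $O(\varepsilon\delta)$ of $V$. Here and below the implied constants depend only on $Q$ and $c$. Choose invertible matrices $A_e=I+O(\varepsilon\delta)$ with $A_eV_e=V'_e$, and put $K'_e=\eta A_eK_e$.

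By invariance $(T_{Q'}K')_e\subset V'_e$. So the convex set $\eta A_e^{-1}(T_{Q'}K')_e$ lies in the affine hull of $K_e$. It is within Hausdorff distance $O(\varepsilon\delta)$ of $(T_{Q_\delta}K)_e$. If $\varepsilon$ is small compared with $\kappa'$, comparing support functions shows that it contains $K_e$. Thus $K'$ is a nontrivial self-sustaining family for $Q'$, and $Q'\in\mathcal N$.

For a fixed $\varepsilon>0$ and all small $\delta$, the open ball of radius $\varepsilon\delta$ about $Q_\delta$ therefore lies in $\mathcal N$ and misses $\partial\mathcal U$. Its center is at distance $O(\delta)$ from $Q$. So $Q$ is not a density point of $\partial\mathcal U$. □

**Homogeneous Models**

Suppose $G$ is regular, all alphabets are equal, and every edge carries the same symmetric positive matrix. This is the usual spin system on a regular tree. Such potentials typically form a null subset of $\mathcal Q$, so they need a statement of their own.

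**Proposition 6.2** *For homogeneous models, theorem 5.4 and proposition 6.1 remain true when criticality and Lebesgue measure are taken in the space of symmetric positive matrices.*

**Proof:** Here $K^n_e$ and $K_e$ do not depend on $e$. Restrict the message vectors $a$ and $c$, and the collections $V$, to those that do not depend on $e$. Then $R(c)$ is the symmetric matrix $cc^T$, so every perturbation used above stays within the class.

The fixed point in proposition 5.2 is the one point of $K$, so it is of this kind. The map in proposition 5.3 preserves such vectors. In proposition 6.1 the fixed point equations become the single condition $Qu\in\mathbb Ra$. This has full rank on symmetric matrices, so the dimension count is unchanged. The rest of each proof applies as written. □

## 7 Covers Cannot Replace Delays

All finite covers of $G$ have the same computation tree, and a cover also stores several messages for each edge of $G$. One might hope that covers reveal every non-critical phase transition, by analogy with the scalar Gaussian case [14]. They do not.

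**Proposition 7.1** *There is a non-critical $Q\in\mathcal N$ on the complete bipartite graph $K_{4,31}$ such that ordinary LBP converges geometrically to uniform messages on every finite cover, from every initialization.*

**Proof:** The four *hubs* $k=1,\dots,4$ carry spins $x=\pm1$. The 31 *centers* carry spins $y\in\{(\pm1,0),(0,\pm1)\}$. An edge at hub $k$ has weight $1+\frac15x\langle b_k,y\rangle$, where
$$b_1=(1,0),\quad b_2=(0,1),\quad b_3=(1,1),\quad b_4=(1,-1).$$
Let $A$ have zero diagonal and $A_{kl}=\langle b_k,b_l\rangle$ for $k\ne l$. Then $A^2=2I$, and each row of $A$ has exactly two nonzero entries, each equal to $\pm1$. Averaging over $y$ gives
$$\frac14\sum_y\prod_{k=1}^4\Big(1+\frac15\xi_k\langle b_k,y\rangle\Big)=1+\frac1{50}\sum_{k<l}A_{kl}\xi_k\xi_l. \tag{7}$$
The odd terms vanish by symmetry. The quartic term vanishes because $\langle b_1,y\rangle\langle b_2,y\rangle=0$.

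Work on any finite cover, and write each message from a center to a hub as $\eta\,e^{hx}$. The message from hub $k$ to a center is proportional to $1+\frac15\xi_k\langle b_k,y\rangle$. Here $\xi_k$ is the hyperbolic tangent of the sum of the other 30 fields $h$ at that hub.

By (7), the next field $h'_k$ from this center to hub $k$ satisfies
$$|\tanh h_k'|\le\frac{|(A\xi)_k|/50}{1-2/50}=\frac{|(A\xi)_k|}{48}\le\frac1{24}.$$
Hence $|h_k'|\le|(A\xi)_k|/47$. In the Euclidean norm over all edges of the cover, $\|\xi\|\le30\|h\|$ and $\|h'\|\le\frac{\sqrt2}{47}\|\xi\|$. Every two steps therefore multiply $\|h\|$ by at most $30\sqrt2/47<0.91$, which proves convergence.

At the uniform fixed point $a$, each new field depends on 60 of the previous fields with derivative $\pm1/50$. So $\rho(Q,a)\ge(6/5)^{1/2}>1$, and (C3) holds by proposition 4.4.

The contraction shows that the Jacobian of ordinary LBP at $a$ has spectral radius below one. By the implicit function theorem the fixed point continues to all nearby potentials. The strict inequality in (C3) persists, so $Q$ is interior to $\mathcal N$. □

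## 8 Conclusions

For strictly positive pairwise models with finite alphabets, Gibbs uniqueness on the computation tree is exactly the condition for LBP to tolerate arbitrary delays. Away from the critical set, which is closed and null, a phase transition can be exhibited with a bounded number of stored messages. Both uniqueness and its failure can then be certified in finite time.

We give no bound on the required delay or on the running time of the algorithm. Our non-convergent runs may start with several different messages on one edge. For critical potentials we prove only the equivalence with unbounded delays, and a special family of models may meet the critical set in more than isolated points. Hard constraints are not covered.
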